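\documentclass[a4paper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\red}{\operatorname{red}}
\newcommand{\fallfac}[2]{{#1}^{\underline{#2}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Near-maximal Sum-of-Squares lower bounds for\\ non-binary polynomial optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Sum-of-Squares (SoS)/Lasserre hierarchy finds the exact minimum of every degree $r$ polynomial in $n$ binary variables at level $\lceil\frac{n+r-1}{2}\rceil$. Kurpisz, Lepp\"anen and Mastrolilli proved that this is tight for odd $n$ and even $r$. We show that the saving of a factor two over the trivial level $n$ is lost as soon as the variables take $q\ge3$ values, with degree measured in the usual indicator variables. For every $\varepsilon\in(0,\frac12)$ and all large $n$, there is a polynomial of degree $O(\varepsilon^{-6}\log\frac1\varepsilon)$, with $O(n)$-bit integer values, for which exactness requires more than $(1-\varepsilon)n$ levels. For $\varepsilon<1/q$, values with $\Omega(n)$ bits are necessary.

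We also give a positive definite matrix polynomial in $n$ ternary variables, of degree one and exponential size, that requires all $n$ levels.
\end{abstract}

\section{Introduction}

We study unconstrained polynomial optimization over the alphabet $\Sigma_q=\{0,\ldots,q-1\}$:
$$\min_{x\in\Sigma_q^n}f(x).$$
Here $f$ is a polynomial of degree $r$ in the indicator variables $[x_i=a]$. Equivalently, it is a sum of terms that each depend on at most $r$ of the $x_i$. This is the general weighted constraint satisfaction problem of arity $r$. The case $q=2$ is binary polynomial optimization.

Level $t$ of the Sum-of-Squares (SoS)/Lasserre hierarchy~\cite{Lasserre,Parrilo} computes the largest $\lambda$ for which $f-\lambda$ is a sum of squares of polynomials of degree at most $t$. Level $n$ is exact for every $q$ and every $f$, because all functions on $\Sigma_q^n$ have degree at most $n$.

For binary problems of bounded degree, about half of these levels suffice. Fawzi, Saunderson and Parrilo~\cite{FSP} proved that level $\lceil n/2\rceil$ is exact for quadratic forms in $\pm1$ variables. This matches Laurent's lower bound~\cite{Laurent} for \textsc{MaxCut} (see also Grigoriev~\cite{Grigoriev}). Sakaue, Takeda, Kim and Ito~\cite{STKI} proved that level $\lceil(n+r-1)/2\rceil$ is exact for every polynomial of degree $r$, whatever its coefficients. Kurpisz, Lepp\"anen and Mastrolilli~\cite{KLM} showed that no lower level works for odd $n$ and $r=2d$. Their hard instance is the falling factorial
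\begin{equation}\label{eq:KLM}
\fallfac{\left(\|x\|_1-\lfloor n/2\rfloor+d-1\right)}{2d},\qquad\text{where }\fallfac{v}{j}=v(v-1)\cdots(v-j+1).
\end{equation}

So the lower bound of~\cite{KLM} cannot be raised on the binary cube. We ask how far it can be raised when the variables have a third value. There is some reason to expect a bound of the form $c_qn+O(r)$ with $c_q<1$. The method of~\cite{FSP} is formulated for all finite abelian groups, and the error estimates of Slot and Laurent~\cite{SL} extend from the binary to the $q$-ary cube. Moreover, the linear lower bounds for constraint satisfaction~\cite{Schoenebeck,Tulsiani} use objectives with polynomially bounded integer values. Such objectives are solved exactly at level $(1-1/q+o(1))n$, see Proposition~\ref{prop:upper}. We know of no earlier example of bounded degree that passes this level.

\paragraph*{Our Results.}
Let $\rho_q(n,r)$ be the smallest level that is exact for all polynomials of degree at most $r$ on $\Sigma_q^n$. Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}) is that for all $q\ge3$ and $n\ge r\ge2$,
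\begin{equation}\label{eq:main}
\rho_q(n,r)\ \ge\ \left(1-C\Big(\frac{\log r}{r}\Big)^{1/6}\right)n,
\end{equation}
where $C$ is an absolute constant. Thus no bound $\rho_q(n,r)\le c_qn+h(r)$ with $c_q<1$ holds, for any function $h$. Together with the binary results, this determines the leading term of the worst-case level for every alphabet whenever $r\to\infty$ and $r=o(n)$:
$$
\frac{\rho_q(n,r)}{n}\ \longrightarrow\ \begin{cases}1/2&\text{if }q=2,\\ 1&\text{if }q\ge3.\end{cases}
$$
The hard polynomials take integer values between $0$ and $2^{9n}$. By Proposition~\ref{prop:upper}, an exponential range is needed to exceed level $(1-1/q)n$ by a linear amount at bounded degree. Hence the length of the data affects the leading term of the worst-case level for $q\ge3$, while for $q=2$ it does not. The bound~\eqref{eq:main} concerns exactness rather than constant relative error, and it is informative only when $r$ is at least a large constant.

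Our second result (Theorem~\ref{thm:matrix}) is about matrix polynomials. On the binary cube, a positive semidefinite matrix polynomial of degree one is a sum of squares at level $\lceil n/2\rceil$. On the ternary cube we give one, of size $6^n$, that requires level $n$. The same construction shows that the chordal covers of~\cite{FSP} cannot save a single level on $\Z_3^n$.

The proof of~\eqref{eq:main} has two parts. First, we replace $\|x\|_1$ in~\eqref{eq:KLM} by a linear form with exponentially large weights. Every sum of squares of small linear degree that lies below the resulting binary polynomial is then extremely small at the origin. This linear form comes from Sherstov's work~\cite{Sherstov} on intersections of halfspaces. Second, we encode the binary variables in ternary ones, so that degree $(1-\varepsilon)n$ in the latter yields only small degree in the former. The encoding applies signed measures block by block, as in the dual block composition method for approximate degree (see~\cite{BT}). What makes it possible is an identity, Lemma~\ref{lem:words}, which recovers the value at the origin of a polynomial of almost full degree from each of many disjoint sets. In coding theory such sets are called disjoint repair groups (see e.g.~\cite{FGW}).

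\section{The Sum-of-Squares hierarchy}

A \emph{monomial} on $\Sigma_q^n$ is a function $\prod_{i\in S}[x_i=a_i]$ with $S\subseteq[n]=\{1,\ldots,n\}$ and all $a_i\ne0$. Its degree is $|S|$. The monomials form a basis of the functions on $\Sigma_q^n$, and the \emph{degree} of a function is the largest degree in its expansion. A function of the variables in $S$ expands into monomials in these variables. For $q=2$ we recover the multilinear degree. Let $|x|$ denote the number of nonzero coordinates of $x$. If $\Sigma_q$ is identified with $\Z_q$, the functions of degree at most $t$ are spanned over $\C$ by the characters $\chi_a(x)=e^{2\pi i\,a\cdot x/q}$ with $|a|\le t$.

Let $Z_x$ be the vector of the values at $x$ of all monomials of degree at most $t$. For $q=2$ the following is the formulation used in~\cite{KLM}.

\begin{definition}
Level $t$ of the SoS hierarchy for $\min_{x\in\Sigma_q^n}f(x)$ is the semidefinite program
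$$
\min\Big\{\sum_x y_xf(x)\ :\ y\in\R^{\Sigma_q^n},\ \ \sum_xy_x=1,\ \ \sum_xy_xZ_xZ_x^\top\succeq0\Big\}.
$$
The \emph{SoS rank} $\rho(f)$ is the smallest $t$ for which its value is $\min f$.
\end{definition}

We write a sum of squares as $\|p\|^2$, where $p$ is a finite vector of real polynomials and the norm is Euclidean. The degree of $p$ is the largest degree of a coordinate, and linear operators act on $p$ coordinatewise. The uniform $y$ is strictly feasible. By semidefinite duality, therefore,
\begin{equation}\label{eq:dual}
\rho(f)\le t\quad\Longleftrightarrow\quad f-\min f=\|p\|^2\ \text{ for some $p$ of degree at most $t$}.
\end{equation}

\subsection{Using reduced words to lower the degree}

A word over $\Sigma_q\setminus\{0\}$ is \emph{reduced} if consecutive letters are different. For $x\in\Sigma_q^b$, let $\red(x)$ be the reduced word obtained by deleting all zeros and then shrinking every run of equal letters to one letter. For example, $\red(1,0,1,2,2,0,1)=121$. For a reduced word $\pi$ of length $s$ and a function $p$ on $\Sigma_q^b$, put
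$$
L_\pi p=\sum_{x:\ \red(x)=\pi}(-1)^{|x|-s}\,p(x).
$$
Different words give sums over disjoint sets. Nevertheless, these sums agree on polynomials of almost full degree.

\begin{lemma}\label{lem:words}
If $\pi$ is a reduced word of length $s\le b$ and $\deg p\le b-s$, then $L_\pi p=p(0)$.
\end{lemma}

\begin{proof}
We use induction on $b$. If $s=0$, the only term of the sum is $p(0)$. This includes the case $b=0$.

Let $s\ge1$, and write $\pi=\pi'a$, where $a$ is the last letter. A point $(x',x_b)$ has reduced word $\pi$ in exactly the following cases: $x_b=0$ and $\red(x')=\pi$, or $x_b=a$ and $\red(x')\in\{\pi,\pi'\}$. With $p_c(x')=p(x',c)$, this gives
$$
L_\pi p=L_\pi(p_0-p_a)+L_{\pi'}p_a,
$$
where the sums on the right are over $\Sigma_q^{b-1}$. Only monomials that involve $x_b$ contribute to $p_0-p_a$. So this difference is zero if $s=b$, and has degree at most $(b-1)-s$ otherwise. Also $\deg p_a\le(b-1)-(s-1)$. By induction the right-hand side equals $(p_0-p_a)(0)+p_a(0)=p(0)$.
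\end{proof}

We use the lemma to move polynomials from one cube to another.

\begin{definition}
A \emph{decoding} from $X=\Sigma_q^n$ to $Y=\Sigma_{q'}^{n'}$ consists of a surjection $g:X\to Y$ and a function $\sigma:X\to\{-1,0,1\}$ such that $g(0)=0$, $\sigma(0)=1$, and $\sigma(x)=0$ for all $x\ne0$ with $g(x)=0$. Its \emph{operator} maps a function $p$ on $X$ to the function
$$
(Lp)(v)=\sum_{x:\ g(x)=v}\sigma(x)p(x),\qquad v\in Y.
$$
\end{definition}

If $(g',\sigma')$ is a decoding from $Y$ to a third cube, with operator $L'$, then $(g'\circ g,\ \sigma\cdot(\sigma'\circ g))$ is a decoding with operator $L'L$. For every decoding and every $F:Y\to\R_{\ge0}$, the definition and the triangle inequality give
\begin{equation}\label{eq:decoding}
(Lp)(0)=p(0),\qquad\text{and}\qquad\|p\|^2\le F\circ g\ \Longrightarrow\ \|Lp\|^2\le|X|^2F.
\end{equation}

Let $\pi_0,\ldots,\pi_{q'-1}$ be distinct reduced words over $\Sigma_q\setminus\{0\}$ of length at most $s\le b$, with $\pi_0$ empty. They define a \emph{block decoding} from $(\Sigma_q^b)^N$ to $\Sigma_{q'}^N$. A block $x^j$ with $\red(x^j)=\pi_i$ is mapped to the symbol $i$ and receives the sign $(-1)^{|x^j|-\operatorname{length}(\pi_i)}$. A block whose reduced word is not in the list is mapped to $0$ and receives the sign $0$. The function $\sigma$ is the product of the $N$ signs. The map is onto, since every $\pi_i$ can be padded with zeros to length $b$.

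\begin{lemma}\label{lem:block}
Let $L$ be the operator of a block decoding. If $p$ is a monomial, then $(Lp)(v)$ depends only on those $v_j$ for which $p$ involves more than $b-s$ variables of block $j$. Consequently, $\deg Lp\le\deg p/(b-s+1)$ for every $p$.
\end{lemma}

\begin{proof}
Write the monomial as $p(x)=\prod_jp_j(x^j)$. Then $(Lp)(v)=\prod_jL_{\pi_{v_j}}p_j$. If $\deg p_j\le b-s$, then by Lemma~\ref{lem:words} the $j$-th factor equals $p_j(0)$ for every value of $v_j$. The last claim follows by linearity.
\end{proof}

\section{Failure of the SoS upper bounds for non-binary problems}

For an integer $k\ge5$ let
$$
r_k=5\cdot10^7\,k^6\lceil\ln(ek)\rceil.
$$
We have not tried to optimize the constants. The theorem gives more than a bound on the rank: no sum of squares of the stated degree is pointwise within a factor smaller than $2^n$ of $f$.

\begin{theorem}\label{thm:main}
Let $q\ge3$, $k\ge5$ and $n\ge r_k$. There is a polynomial $f:\Sigma_q^n\to\Z$ of degree at most $r_k$, with $\min f=0$, $\max f\le2^{9n}$ and $f(0)>0$, that has the following property. If $\deg p\le(1-4/k)n$ and $\|p\|^2\le f$ on $\Sigma_q^n$, then
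$$
\|p(0)\|^2\le2^{-n}f(0).
$$
In particular, $\rho(f)>(1-4/k)n$.
\end{theorem}

\begin{corollary}\label{cor:main}
There is an absolute constant $C$ such that~\eqref{eq:main} holds for all $q\ge3$ and $n\ge r\ge2$.
\end{corollary}

\begin{proof}
For $r<r_5$ the bound is trivial if $C$ is large. Otherwise apply Theorem~\ref{thm:main} with the largest $k$ such that $r_k\le r$. Then $r<r_{k+1}=O(k^6\log r)$, so $4/k=O((\log r/r)^{1/6})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We will take $f=F\circ g$, where $F$ is a polynomial in $2m$ binary variables and $g$ belongs to a decoding from the ternary cube. By~\eqref{eq:decoding} the decoding loses a factor $9^n$, and $m$ will be only a small fraction of $n$. So $F$ must be far from all low-degree sums of squares, by a factor $2^{Am}$ with $A$ as large as we wish. The length of the falling factorial provides this freedom.

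\paragraph*{The binary polynomial.}
Let $m$ be a positive multiple of $100$, and let $d\ge1$ be an integer with
\begin{equation}\label{eq:dm}
8d\le2^{m/20}.
\end{equation}
Put $D=m/25$. By Bertrand's postulate there is a prime $W$ with $2^{m/4-1}<W\le2^{m/4}$. From~\eqref{eq:dm} we get $W>4d\,2^{m/5}$, and hence
\begin{equation}\label{eq:W}
W-2d\ \ge\ 2d\,2^{m/5}.
\end{equation}
The next lemma is a second moment computation for random weights, in the spirit of~\cite{Sherstov}. Its proof is in the Appendix.

\begin{lemma}\label{lem:residue}
There is $w\in\{0,\ldots,W-1\}^m$ such that for every $c\not\equiv0\pmod W$, the only function of degree at most $D$ on $\{0,1\}^m$ that vanishes on $\{z:\ w\cdot z\equiv c\pmod W\}$ is the zero function.
\end{lemma}

Fix such a $w$. For $z',z''\in\{0,1\}^m$ define
\begin{equation}\label{eq:F}
F(z',z'')=\varphi\big(W|z'|-w\cdot z''\big),\qquad\text{where}\quad\varphi(v)=\fallfac{(v-1)}{2d}=\prod_{c=1}^{2d}(v-c).
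\end{equation}
A product of an even number of consecutive integers is nonnegative. So $F$ takes nonnegative integer values, and $F(0)=(2d)!$. Each factor in~\eqref{eq:F} has absolute value at most $(m+1)W\le2^{m/3}$, because $m\ge100$. Thus
\begin{equation}\label{eq:maxF}
\max F\le2^{2dm/3}.
\end{equation}

\begin{lemma}\label{lem:binary}
We have $\min F=0$. Moreover, let $\gamma>0$, and let $p$ be a vector of polynomials of degree at most $D$ with $\|p\|^2\le\gamma F$ on $\{0,1\}^{2m}$. Then
$$
\|p(0)\|^2\le\gamma\,4^D\,2^{-2dm/5}\,F(0).
$$
\end{lemma}

\begin{proof}
Fix $c\in\{1,\ldots,2d\}$, and let
$$
Y_c=\{z''\in\{0,1\}^m:\ w\cdot z''\equiv-c\pmod W\},\qquad u_c(z'')=\frac{c+w\cdot z''}{W}.
$$
Since $2d<W$, Lemma~\ref{lem:residue} applies to $Y_c$. In particular $Y_c$ is nonempty. For $z''\in Y_c$ the number $u_c(z'')$ is an integer with $0<u_c(z'')<m+1$, and $F(z',z'')=\varphi(c)=0$ for every $z'$ with $|z'|=u_c(z'')$. So $\min F=0$, and $p$ vanishes at all these points.

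We symmetrize over $z'$, as in~\cite{MP}. Replace every monomial $\prod_{i\in S}z'_i$ in $p$ by $\fallfac{u}{|S|}/\fallfac{m}{|S|}$. The result is a vector $P(u,z'')$ of real polynomials of total degree at most $D$. For $u\in\{0,\ldots,m\}$ it equals the average of $p(z',z'')$ over all $z'$ with $|z'|=u$.

As $u_c$ is affine, the function $z''\mapsto P(u_c(z''),z'')$ has degree at most $D$. It vanishes on $Y_c$, so by Lemma~\ref{lem:residue} it vanishes on all of $\{0,1\}^m$. At $z''=0$ we obtain
$$
P(c/W,0)=0\qquad\text{for }c=1,\ldots,2d.
$$
Thus the univariate polynomial $P(u,0)$ has $2d$ roots very close to $u=0$. We can write
$$
P(u,0)=\varphi(Wu)\,h(u),
$$
where $h$ is a vector of polynomials of degree less than $D$, possibly zero.

For $u\in\{1,\ldots,D\}$, the vector $P(u,0)$ is an average of vectors of squared norm at most $\gamma\varphi(Wu)$. Therefore
$$
\|h(u)\|^2\le\frac{\gamma}{\varphi(Wu)}\le\frac{\gamma}{(W-2d)^{2d}}.
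$$
The $D$-th finite difference of $h$ is zero, that is, $h(0)=\sum_{u=1}^D(-1)^{u-1}\binom Du h(u)$. Finally $p(0)=P(0,0)=(2d)!\,h(0)$, and so
$$
\|p(0)\|^2\le\frac{\gamma\,4^D\,((2d)!)^2}{(W-2d)^{2d}}\le\gamma\,4^D\Big(\frac{2d}{W-2d}\Big)^{2d}F(0).
$$
The claim follows from~\eqref{eq:W}.
\end{proof}

\paragraph*{From ternary to binary variables.}
Let $k\ge5$ and $\ell\ge3$ be integers, and set
\begin{equation}\label{eq:parameters}
\Delta=100\lceil\ln(ek)\rceil,\qquad m=\Delta\ell,\qquad N=200k\ell,\qquad n_0=k^2\Delta N=200k^3m.
\end{equation}
As before, $D=m/25$. We view $[N]\times[\Delta]$ as an array with $N$ rows. It has $2m\cdot100k$ cells. The following lemma is the standard probabilistic construction of a disperser, and it is also proved in the Appendix.

\begin{lemma}\label{lem:groups}
The cells of $[N]\times[\Delta]$ can be partitioned into $2m$ groups of size $100k$ so that, for every set $T$ of $N/k$ rows, fewer than $D$ groups have no cell in the rows of $T$.
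\end{lemma}

\begin{lemma}\label{lem:ternary}
There is a decoding $(g,\sigma)$ from $\Sigma_3^{n_0}$ to $\{0,1\}^{2m}$, with operator $L$, such that
\begin{enumerate}
\item[(a)] every coordinate of $g$ depends on at most $100k^3\Delta$ variables;
\item[(b)] if $\deg p\le(1-1/k)^3n_0$, then $\deg Lp\le D$.
\end{enumerate}
\end{lemma}

\begin{proof}
We compose three block decodings, with operators $L_1$, $L_2$ and $L_3$.

The first goes from $\Sigma_3^{n_0}$ to $\Sigma_4^{n_0/k}$. It has $b=k$ and $s=2$, and it uses the empty word and the words $1$, $2$ and $12$.

The second goes from $\Sigma_4^{n_0/k}$ to $\Sigma_{2^\Delta}^N$. It has $b=k\Delta$ and $s=\Delta$. There are $3\cdot2^{\Delta-1}$ reduced words of length $\Delta$ over three letters. We use the empty word and any $2^\Delta-1$ of them.

Now write each symbol of $\Sigma_{2^\Delta}$ in binary as a row of $\Delta$ bits. This identifies $\Sigma_{2^\Delta}^N$ with $\{0,1\}^{[N]\times[\Delta]}$ and preserves the origin. The third decoding goes from this binary cube to $\{0,1\}^{2m}$. Its blocks are the groups of Lemma~\ref{lem:groups}. It has $b=100k$ and $s=1$, and it uses the empty word and the word $1$. In other words, it outputs the OR of each group.

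An output bit depends on at most $100k$ rows, and a row depends on $k^2\Delta$ ternary variables. This proves (a).

For (b), two applications of Lemma~\ref{lem:block} show that, as a function on $\Sigma_{2^\Delta}^N$,
$$
\deg L_2L_1p\ \le\ \frac{(1-1/k)^3\,k^2\Delta N}{(k-1)\cdot(k-1)\Delta}\ =\ N-\frac Nk.
$$
So $L_2L_1p$ is a sum of functions that each ignore some $N/k$ rows. Expanded in the bits, it is a linear combination of binary monomials that each avoid some $N/k$ rows. By Lemma~\ref{lem:groups}, such a monomial contains all the variables of fewer than $D$ groups. By Lemma~\ref{lem:block} with $s=1$, its image under $L_3$ depends on fewer than $D$ variables.
\end{proof}

The third symbol is needed in the first decoding. A binary block has only one nonempty reduced word, so it cannot be decoded into a larger alphabet in this way.

\paragraph*{The hard instance.}
Let $n\ge r_k$, take $\Delta$ as in~\eqref{eq:parameters}, and put $\ell=\lfloor n/(200k^3\Delta)\rfloor$. Since $r_k=5\cdot10^5k^6\Delta$, we have $\ell\ge k$. With the parameters~\eqref{eq:parameters} it follows that
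$$
(1-1/k)\,n\le n_0\le n.
$$
Set $d=2500k^3$, so that $2dm=25n_0$. Condition~\eqref{eq:dm} holds, because $m\ge300(1+\ln k)$ gives $2^{m/20}\ge2^{15}k^3\ge8d$.

Let $F$ be the polynomial~\eqref{eq:F}, let $g$ and $L$ be as in Lemma~\ref{lem:ternary}, and put $f=F\circ g$ on $\Sigma_3^{n_0}$. Then $f$ is integer-valued, $f(0)=F(0)>0$, and $\min f=0$ because $g$ is onto. By~\eqref{eq:maxF} and Lemma~\ref{lem:ternary}(a),
$$
\max f\le2^{25n_0/3}\le2^{9n},\qquad\deg f\le2d\cdot100k^3\Delta=r_k.
$$
Extend $f$ to $\Sigma_q^n$ by ignoring the last $n-n_0$ variables and reading every symbol larger than $2$ as $0$. This preserves all the properties just listed.

Suppose that $\deg p\le(1-4/k)n$ and $\|p\|^2\le f$. Restrict $p$ to $\Sigma_3^{n_0}\times\{0\}^{n-n_0}$. The restriction, still called $p$, has degree at most $(1-1/k)^4n\le(1-1/k)^3n_0$. By Lemma~\ref{lem:ternary}(b) and~\eqref{eq:decoding},
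$$
\deg Lp\le D,\qquad\|Lp\|^2\le9^{n_0}F,\qquad(Lp)(0)=p(0).
$$
We apply Lemma~\ref{lem:binary} to $Lp$ with $\gamma=9^{n_0}$. Using $D\le n_0/4$ and $n_0\ge4n/5$, we get
$$
\frac{\|p(0)\|^2}{f(0)}\ \le\ 9^{n_0}\,4^D\,2^{-5n_0}\ \le\ \Big(\frac{9\sqrt2}{32}\Big)^{n_0}\ \le\ \Big(\frac25\Big)^{4n/5}\ \le\ 2^{-n}.
$$
In particular $\|p\|^2\ne f$, so $\rho(f)>(1-4/k)n$ by~\eqref{eq:dual}. This proves Theorem~\ref{thm:main}.\qed

\section{Rank bounds for small values and for matrix polynomials}

\paragraph*{The upper bound for small values.}
We first show that the large values in Theorem~\ref{thm:main} cannot be avoided. This is a routine use of the polynomial kernel method~\cite{SL}, with the kernel that underlies van Dam's oracle interrogation~\cite{vanDam}.

\begin{proposition}\label{prop:upper}
Let $q\ge2$ and $H\ge1$. If $f:\Sigma_q^n\to\Z$ has degree at most $r$ and $\max f-\min f\le H$, then
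$$
\rho(f)\le\Big(1-\frac1q\Big)n+\sqrt{\frac n2\ln(4H)}+r.
$$
\end{proposition}

\begin{proof}
Assume $\min f=0$. Let $t=(1-1/q)n+\sqrt{(n/2)\ln(4H)}$, and let $\tau$ be the fraction of $a\in\Z_q^n$ with $|a|>t$. Hoeffding's inequality gives $\tau\le1/(4H)$. The function $K=\sum_{|a|\le t}\chi_a$ is real and has degree at most $t$. It satisfies $K(0)=(1-\tau)q^n$ and $\sum_xK(x)^2=q^nK(0)$. Hence
$$
T(x,y)=\frac{K(x-y)^2}{q^nK(0)}
$$
is a stochastic matrix with diagonal entries $1-\tau$. In the $\ell_\infty$ operator norm, $\|I-T\|=2\tau\le1/2$. So $T$ is invertible and $\|T^{-1}-I\|\le2\tau/(1-2\tau)\le1/H$.

The function $\theta=1/\max(f,1)$ takes values in $[1/H,1]$, so $\psi=T^{-1}\theta$ is nonnegative. As $f$ takes nonnegative integer values, $f=f^2\theta$. Therefore
$$
f(x)=\sum_y\frac{\psi(y)}{q^nK(0)}\big(f(x)K(x-y)\big)^2,
$$
which is a sum of squares of polynomials of degree at most $t+r$.
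\end{proof}

For fixed $r$ and $\varepsilon<1/q$, an integer-valued polynomial of rank at least $(1-\varepsilon)n$ therefore has $\log H=\Omega(n)$. So for fixed $k>4q$, the length of the values in Theorem~\ref{thm:main} is optimal up to a constant factor.

\paragraph*{The lower bound for matrix polynomials.}
A Hermitian matrix polynomial $\Phi$ on $\Sigma_q^n$ is a \emph{sum of squares at level $t$} if $\Phi=\sum_jp_jp_j^*$ for complex vectors $p_j$ of polynomials of degree at most $t$. Every pointwise positive semidefinite $\Phi$ is a sum of squares at level $n$.

For $q=2$ and degree one, the argument of~\cite{FSP,STKI} shows that level $\lceil n/2\rceil$ suffices. Indeed, the block matrix $2^{-n}(\widehat\Phi(a+a'))_{a,a'}$ of Fourier coefficients is a positive semidefinite Gram matrix of $\Phi$. It is block tridiagonal when the indices are grouped by weight. It therefore splits into positive semidefinite pieces, each supported on two consecutive weights. Multiplying the corresponding vectors $p_j$ by the parity character where needed brings their degree down to at most $\lceil n/2\rceil$.

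\begin{theorem}\label{thm:matrix}
For every $n\ge1$ there is a Hermitian $6^n\times6^n$ matrix polynomial of degree one on $\Sigma_3^n$ that is positive definite at every point and is not a sum of squares at level $n-1$.
\end{theorem}

\begin{proof}
Call two points of $\Z_3^n$ adjacent if they differ in exactly one coordinate. For $c\in\Z_3^n$ let
$$
A_c=\{a\in\Z_3^n:\ a_i\ne c_i\text{ for all }i\}.
$$
Each $A_c$ is a binary cube, so it is connected. Any two of these sets intersect, because there are three symbols. For all $c,c'$, equal or not, fix a point $a_{cc'}=a_{c'c}\in A_c\cap A_{c'}$.

Put $\nu=3^n$ and $\mathcal I=\{(c,a):\ c\in\Z_3^n,\ a\in A_c\}$, so $|\mathcal I|=6^n$. Define real symmetric matrices $M_0,M_1$ indexed by $\mathcal I$ through
\begin{align*}
v^*M_0v&=\sum_c\ \sum_{\text{adjacent }a,a'\in A_c}|v_{c,a}-v_{c,a'}|^2,\\
v^*M_1v&=\sum_{c,c'}\Big(1+\frac{[c=c']}{\nu}\Big)\,\overline{v_{c,a_{cc'}}}\;v_{c',a_{cc'}}.
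\end{align*}
Let $V:\C^\nu\to\C^{\mathcal I}$ be given by $(V\alpha)_{c,a}=\alpha_c$. The matrix $M_0$ is positive semidefinite, and its kernel is the range of $V$. On this kernel $M_1$ is positive definite, since $V^*M_1V=J+I/\nu$, where $J$ is the all-ones matrix. By taking a Schur complement, $M=M_1+\lambda M_0$ is positive definite for large $\lambda$. It satisfies
\begin{equation}\label{eq:compress}
V^*MV=J+I/\nu.
\end{equation}
Let $U_x$ be the diagonal unitary matrix with entry $\chi_a(x)$ at $(c,a)$, and put $\Phi(x)=U_xMU_x^*\succ0$. The entry of $M$ at $((c,a),(c',a'))$ is zero unless $|a-a'|\le1$. So $\Phi$ has degree one.

Suppose that $\Phi=\sum_jp_jp_j^*$ with $\deg p_j\le n-1$. Let $v_{j,c}=\E_x[\chi_c(x)U_x^*p_j(x)]$, with $x$ uniform. By Parseval's identity,
$$
M=\E_x\big[U_x^*\Phi(x)U_x\big]=\sum_{j,c}v_{j,c}v_{j,c}^*.
$$
For $a\in A_c$, the entry of $v_{j,c}$ at $(c,a)$ is a Fourier coefficient of an entry of $p_j$ at the frequency $a-c$. It is zero, because $|a-c|=n$. So the $c$-th coordinate of $\beta_{j,c}=V^*v_{j,c}$ is zero, and the Cauchy--Schwarz inequality gives
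$$
|\mathbf 1^\top\beta_{j,c}|^2\le(\nu-1)\|\beta_{j,c}\|^2.
$$
By~\eqref{eq:compress} we have $\sum_{j,c}\beta_{j,c}\beta_{j,c}^*=J+I/\nu$. Summing the inequalities over $j$ and $c$ yields $\nu^2+1\le(\nu-1)(\nu+1)$, a contradiction.
\end{proof}

The sets $A_c$ form a bramble in the sense of Seymour and Thomas~\cite{ST}, and the usual argument for brambles shows where the method of~\cite{FSP} stops. Take a clique tree of any chordal cover of the adjacency graph on $\Z_3^n$. The cliques that meet $A_c$ form a subtree. These subtrees intersect pairwise, so one clique meets every $A_c$. Every translate of this clique contains a frequency of weight $n$. Hence~\cite[Theorem~1]{FSP} gives no level below $n$ for the polynomials of degree at most $r$ on $\Z_3^n$, for any $r\ge1$.

\medskip
\noindent\textbf{Open question.} In Theorem~\ref{thm:main} the degree grows as the level approaches $n$. We do not know whether a single fixed degree forces $n-o(n)$ levels for scalar polynomials, or whether $\rho_3(n,r)\le(1-c_r)n$ for some $c_r>0$ and all large $n$. In particular, our argument does not decide whether ternary quadratics with arbitrary coefficients are solved at level $(2/3+o(1))n$.

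\appendix
\section*{Appendix}

\section{Deferred proofs}

\begin{proof}[Proof of Lemma~\ref{lem:residue}]
Let $B$ be the number of $a\in\{0,1\}^m$ with $|a|\le D$. The binary entropy of $1/25$ is less than $1/4$, so $B\le2^{m/4}$.

Choose $w$ uniformly at random. For $c\not\equiv0\pmod W$, consider the $B\times B$ matrix
$$
\Gamma^c_{a,a'}=\frac{W}{2^m}\sum_{z:\ w\cdot z\equiv c}\chi_a(z)\chi_{a'}(z),\qquad|a|,|a'|\le D,
$$
where $\chi_a(z)=(-1)^{a\cdot z}$. Its quadratic form, evaluated at the Fourier coefficients of a real function $p$ of degree at most $D$, is $W2^{-m}\sum_{w\cdot z\equiv c}p(z)^2$. So it suffices to find $w$ for which every $\Gamma^c$ is positive definite.

Put $\xi_z=W\,[w\cdot z\equiv c]-1$. By orthogonality of the characters,
$$
(\Gamma^c-I)_{a,a'}=2^{-m}\sum_z\xi_z\,\chi_a(z)\chi_{a'}(z).
$$
We have $\xi_0=-1$. For $z\ne0$, the variable $\xi_z$ has mean $0$ and variance $W-1$. Two distinct nonzero $0/1$ vectors are linearly independent modulo the prime $W$, so the corresponding variables are independent. Thus $\E[\xi_z\xi_{z'}]=0$ for all $z\ne z'$, and each entry of $\Gamma^c-I$ has second moment at most $(W-1)2^{-m}$. In the Frobenius norm,
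$$
\E\sum_{c=1}^{W-1}\|\Gamma^c-I\|_F^2\ \le\ (W-1)^2B^2\,2^{-m}\ <\ 1.
$$
Hence for some $w$ we have $\|\Gamma^c-I\|_F<1$ for all $c$, and then every $\Gamma^c$ is positive definite.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:groups}]
Take a uniformly random partition into $2m$ labelled groups of size $100k$. Fix a set $T$ of $N/k$ rows and a set of $D$ labels. The union of the groups with these labels is a uniformly random set of $100kD=4km$ cells. It avoids the rows of $T$ with probability at most $(1-1/k)^{4km}\le e^{-4m}$.

There are $\binom{N}{N/k}\le(ek)^{200\ell}\le e^{2m}$ choices of $T$, and at most $4^m$ choices of the labels. So the partition fails with probability at most $(4/e^2)^m<1$.
\end{proof}

\end{document}
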